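# Sharp variance exponents and the range of validity of a confidence interval for the distance from multivariate normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ebner, Henze and Strieder proposed a test for multivariate normality, together with an asymptotic confidence interval for a weighted $L^2$-distance $\Delta_a$ from the normal law. For each fixed dimension and tuning parameter $a$, we determine how small the limit variance $\sigma_a^2$ behind this interval can be on two classes of standardized alternatives. If the eighth moments and the $\chi^2$-divergence of the normal law from the alternative are bounded, then $\sigma_a^2\ge c\Delta_a^2$, and the exponent $2$ cannot be lowered. If the density lies between two fixed multiples of the normal density, the critical exponent is an explicit dimension-free number $\rho(a)<2$, with $\rho(5)\approx1.82$. On both classes the test is consistent as soon as $n\Delta_a\to\infty$. In contrast, the interval is uniformly asymptotically exact in the range $n\ge\Delta_a^{-p}$ if $p$ is above the critical exponent, and it is not if $p$ is below. In the latter case, no uniformly valid interval has a length of order $\sigma_a/\sqrt n$ throughout this range.

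## 1. Introduction

A test of fit does not tell its user how far the data generating law is from the model. That question calls for a confidence interval for a suitable distance. To fix the setting, let $X_1,\dots,X_n$, $n\ge d+1$, be i.i.d. random vectors in $\mathbb R^d$ whose law $P$ is absolutely continuous and has finite fourth moments. Write $\overline X_n$ and $S_n$ for the sample mean and the sample covariance matrix, and $\psi_n$ for the empirical characteristic function of the scaled residuals $Y_{n,j}=S_n^{-1/2}(X_j-\overline X_n)$. Let $\gamma$ be the standard normal law, with density $\varphi$ and characteristic function $\psi$. Starting from a multivariate Stein equation, Ebner, Henze and Strieder [6] reject normality for large values of
$$T_{n,a}=n\int\|\nabla\psi_n(t)+t\psi(t)\|^2w_a(t)\,dt,\qquad w_a(t)=e^{-a\|t\|^2},\quad a>0 .$$

Since $T_{n,a}$ is affine invariant, we take $P$ to be *standardized*, that is, to have mean $0$ and covariance matrix $\mathrm I_d$. If $\psi_P$ is the characteristic function of $P$, then $T_{n,a}/n$ estimates
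$$\Delta_a(P)=\int\|\nabla\psi_P(t)-\nabla\psi(t)\|^2w_a(t)\,dt .$$
By Theorems 4.6 and 4.8 of [6], $\sqrt n(T_{n,a}/n-\Delta_a)$ has a centred normal limit, whose variance $\sigma_a^2(P)$ has a consistent estimator $\widehat\sigma_{n,a}^2$. Provided that $\sigma_a^2(P)>0$,
$$I_{n,a,\alpha}=\Big[\frac{T_{n,a}}n-z_{1-\alpha/2}\frac{\widehat\sigma_{n,a}}{\sqrt n},\ \frac{T_{n,a}}n+z_{1-\alpha/2}\frac{\widehat\sigma_{n,a}}{\sqrt n}\Big]$$
is therefore an asymptotic confidence interval for $\Delta_a(P)$, where $z_{1-\alpha/2}$ is the standard normal quantile. The simulations in [6] show both undercoverage and overcoverage, and the authors conjecture that the interval can be improved.

We ask how many observations this interval needs at a given distance from normality, and whether another interval could do with fewer. For $B>1$, we consider two classes of standardized laws $P$ with a positive density $f$:
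$$\mathcal Q_B:\quad\int\frac{\varphi^2}{f}\,dx\le B\ \text{ and }\ \int\|x\|^8dP\le B\int\|x\|^8d\gamma;\qquad\qquad\mathcal P_B:\quad\frac\varphi B\le f\le B\varphi .$$
For large $B$, the class $\mathcal Q_B$ contains the Laplace and logistic examples of [6]. Its subclass $\mathcal P_B$ consists of bounded perturbations of $\varphi$, as used in the local power analysis of [6].

On both classes, the sample size needed by the test is at most of order $\Delta_a^{-1}$. We prove that, in the worst case, the interval needs $\Delta_a^{-2+o(1)}$ observations on $\mathcal Q_B$ and $\Delta_a^{-\rho(a)+o(1)}$ observations on $\mathcal P_B$. Here,
$$\rho(a)=\frac{r_0}{r_0-r_1},\qquad\cosh r_0=\sqrt{(a+1)(2a+1)},\qquad\tanh r_1=\frac{a+1}{a+2}\tanh r_0,\tag{1}$$
with $r_0>0$. The same exponents are barriers for every confidence interval whose length is to be of order $\sigma_a/\sqrt n$.

Normal limits of weighted $L^2$-statistics under a fixed alternative are treated in [1, 4, 6]. The closest result on the limit variance is due to Wei, Jalali and Sutherland [16]. For the maximum mean discrepancy, they show that this variance can vanish under an alternative, and that analyticity of the kernel prevents this under a support condition. Huang et al. [8] show that a variance ratio decides between the normal and the degenerate limit of a U-statistic. Obstacles to inference near a point where a functional has zero derivative are studied in [2, 3], and [5, 7] analyse the null covariance operators of related tests of normality. To our knowledge, no sharp bound for the limit variance in terms of the distance was known for a statistic of this type.

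Section 2 collects basic properties of $\sigma_a^2$. Section 3 states the two sharp bounds, and Section 4 gives their consequences for confidence intervals. Section 5 concludes, and Appendix A contains the longer proofs.

Unless stated otherwise, $d$, $a$, $B>1$ and $\alpha\in(0,1/2)$ are fixed. The letter $C$ denotes finite constants that may change from line to line and do not depend on $P$ or $n$. We put $\nu=P-\gamma$ and $\widehat\nu(t)=\int e^{\mathrm it^\top x}\nu(dx)$, and $\|\cdot\|_p$ is the norm of $L^p(\mathbb R^d,dx)$. A *quadratic* is a polynomial of degree at most two. Since $P$ is standardized, each quadratic has $\nu$-integral zero.

## 2. Basic properties of the limit variance

In this section, $P$ is any standardized law with finite fourth moments. Let $\mathbb H$ be the Hilbert space of $\mathbb R^d$-valued functions that are square integrable with respect to $w_a(t)\,dt$. Define $\xi:\mathbb R^d\to\mathbb H$ by
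$$\xi(x)(t)=x\big(\cos(t^\top x)+\sin(t^\top x)\big).$$
This map is smooth, and it and each of its derivatives have norm at most $C(1+\|x\|)$. Put $z_P=\int\xi\,d\nu$ and
$$h_P(x)=\langle z_P,\xi(x)\rangle_{\mathbb H}=\Big(\frac\pi a\Big)^{d/2}\int x^\top y\,e^{-\|x-y\|^2/(4a)}\,\nu(dy).\tag{2}$$
Then $\Delta_a(P)=\|z_P\|_{\mathbb H}^2=\int h_P\,d\nu\le C$.

The estimation of mean and covariance matrix enters through the operator
$$\Pi_PF(x)=\int F\,dP+\int DF(y)\Big(x+\tfrac12(xx^\top-\mathrm I_d)y\Big)P(dy),\tag{3}$$
where $DF$ is the derivative of $F$. The function $\Pi_PF$ is a quadratic. Its coefficients are fixed linear combinations of the $P$-integrals of $F$, $\partial_iF$ and $x_l\partial_iF$. Moreover, $\int\Pi_PF\,dP=\int F\,dP$, and $\Pi_Pq=q$ for each quadratic $q$.

Put $W_P=\xi-\Pi_P\xi$. Differentiating $\xi$ shows that $W_P(x)(t)$ is the function $w(t,x)$ of [6, Section 4]. Consequently,
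$$\sigma_a^2(P)=4\int u_P^2\,dP,\qquad\text{where }u_P=\langle z_P,W_P\rangle_{\mathbb H}=h_P-\Pi_Ph_P .\tag{4}$$
If $\widehat P_n$ is the empirical law of the scaled residuals, then $T_{n,a}=n\Delta_a(\widehat P_n)$ and $\widehat\sigma_{n,a}^2=\sigma_a^2(\widehat P_n)$.

**Theorem 2.1.** *If $P\ne\gamma$ is absolutely continuous, then $\sigma_a^2(P)>0$. If $P\in\mathcal Q_B$, then*
$$\sigma_a^2(P)\ge\frac4B\,\Delta_a(P)^2 .\tag{5}$$

*Proof.* Since $\nu$ annihilates quadratics and $\int u_P\,dP=0$, we have
$$\Delta_a(P)=\int u_P\,d\nu=-\int u_P\,\varphi\,dx .$$
The Cauchy–Schwarz inequality gives (5). If $\sigma_a^2(P)=0$, the real analytic function $u_P$ vanishes on a set of positive Lebesgue measure, hence everywhere. Then $\Delta_a(P)=0$, and so $P=\gamma$. ∎

The first assertion is the analogue of the criterion in [16]. It shows that the proviso $\sigma_a^2>0$ in [6] holds automatically.

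A quantitative bound needs some condition on the density. For example, if $P$ is uniform on the sphere of radius $\sqrt d$, then $u_P$ is constant on that sphere by symmetry, so that $\sigma_a^2(P)=0<\Delta_a(P)$. Smoothing this law gives densities for which $\sigma_a^2\to0$ while $\Delta_a$ stays away from zero.

## 3. Sharp lower bounds for $\sigma_a^2$

Our first main result shows that the exponent in (5) is optimal.

**Theorem 3.1.** *For each $0<p<2$, there are $P_k\in\mathcal Q_B$ such that $0<\Delta_a(P_k)\to0$ and $\sigma_a^2(P_k)\le\Delta_a(P_k)^p$.*

These laws are obtained by minimizing $\Delta_a$ while one Fourier coefficient of high frequency is held fixed. The optimality condition makes $u_P$ small where $P$ has its mass.

On the smaller class $\mathcal P_B$, the Cauchy–Schwarz inequality is no longer sharp.

**Theorem 3.2.** *Let $\rho(a)$ be given by (1).*

*(a) For each $p>\rho(a)$, there is $c>0$ such that $\sigma_a^2(P)\ge c\,\Delta_a(P)^p$ for all $P\in\mathcal P_B$.*

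*(b) For each $0<p<\rho(a)$, there are standardized laws $P_k$ with densities $\varphi(1+g_k)$ such that $\|g_k\|_\infty\to0$, $0<\Delta_a(P_k)\to0$ and $\sigma_a^2(P_k)\le\Delta_a(P_k)^p$.*

Both theorems are proved in Appendix A. Since $\cosh r_0>a+1$, we have
$$\tanh r_1<\frac{\tanh r_0}{1+1/\cosh r_0}=\tanh\frac{r_0}2 ,$$
and thus $1<\rho(a)<2$. Table 1 evaluates (1) at the finite values of $a$ used in the power study of [6].

| $a$ | 0.5 | 1 | 2 | 5 | 10 |
|---|---|---|---|---|---|
| $\rho(a)$ | 1.88 | 1.84 | 1.82 | 1.82 | 1.84 |

*Table 1: The critical exponent on $\mathcal P_B$, for every $d$ and $B>1$.*

## 4. Limit behavior of confidence intervals under alternatives

Let $Z$ be the centred Gaussian element of $\mathbb H$ with covariance operator $\mathbb K=\int W_\gamma\otimes W_\gamma\,d\gamma$. By [6, Corollary 3.2], $\|Z\|_{\mathbb H}^2$ has the limit null distribution of $T_{n,a}$. The next theorem has the same form as the dichotomy for U-statistics in [8], but it includes the effect of the estimated parameters.

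**Theorem 4.1.** *Let the sample of size $n$ come from $P_n\in\mathcal Q_B$, and put $\Delta_n=\Delta_a(P_n)$ and $\sigma_n=\sigma_a(P_n)$. The following assertions hold along any sequence of sample sizes tending to infinity.*

*(a) If $n\Delta_n\to\infty$, then $T_{n,a}\to\infty$ in probability.*

*(b) If $n\sigma_n^2\to\infty$, then $(T_{n,a}-n\Delta_n)/(\sqrt n\sigma_n)\xrightarrow{\mathcal D}\mathrm N(0,1)$ and $\widehat\sigma_{n,a}/\sigma_n\to1$ in probability.*

*(c) If $n\sigma_n^2$ is bounded, then $T_{n,a}-n\Delta_n=O_{\mathbb P}(1)$. If $n\sigma_n^2\to0$, then the coverage probability of $I_{n,a,\alpha}$ converges to*
$$c(a,d,\alpha)=\mathbb P\Big(\|Z\|_{\mathbb H}^2\le2z_{1-\alpha/2}\|\mathbb K^{1/2}Z\|_{\mathbb H}\Big).$$

From now on, $(\mathcal C,\rho)$ stands for either $(\mathcal Q_B,2)$ or $(\mathcal P_B,\rho(a))$, and
$$\mathcal C_{n,p}=\{P\in\mathcal C:\ n\,\Delta_a(P)^p\ge1\}.$$

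**Corollary 4.2.** *(a) If $p>\rho$, then*
$$\sup_{P\in\mathcal C_{n,p}}\big|\mathbb P_P(\Delta_a(P)\in I_{n,a,\alpha})-(1-\alpha)\big|\to0 .$$

*(b) For each $\varepsilon>0$, there is $b<\infty$ with the following property. If $I_{n,a,\alpha}$ is extended by $b/n$ at both ends, its coverage probability is at least $1-\alpha-\varepsilon$ on all of $\mathcal Q_B$ for large $n$.*

*Proof.* By (5) and Theorem 3.2(a), $n\sigma_a^2(P)\to\infty$ uniformly on $\mathcal C_{n,p}$. So (a) follows from Theorem 4.1(b).

If (b) were false, the coverage would stay below $1-\alpha-\varepsilon$ along a sequence of laws with $n\to\infty$ and $b\to\infty$. Along a subsequence, $n\sigma_n^2$ either tends to infinity or is bounded. Both cases contradict Theorem 4.1. ∎

Widening an interval is a familiar remedy for degeneracy, see [15]. It gives up both the length $\sigma_a/\sqrt n$ and exact coverage. We now show that, below the critical exponent, the first loss is unavoidable. The second is unavoidable for all intervals that stay comparably close to $T_{n,a}/n$. The intervals $J_n$ may be randomized.

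**Theorem 4.3.** *Let $0<p<\rho$. There are $\delta>0$, an infinite set $\mathbb N'$ of sample sizes and laws $P_n\in\mathcal C_{n,p}$, $n\in\mathbb N'$, such that the following holds as $n\to\infty$ in $\mathbb N'$.*

*(a) Under $P_n$, the power of the test tends to one, and the coverage probability of $I_{n,a,\alpha}$ tends to $c(a,d,\alpha)$.*

*(b) Any intervals $J_n$ with $\liminf_n\inf_{P\in\mathcal C_{n,p}}\mathbb P_P(\Delta_a(P)\in J_n)\ge1-\alpha$ satisfy*
$$\liminf_n\ \mathbb P_{P_n}\Big(\operatorname{length}(J_n)\ge n^{\delta}\,\frac{\sigma_a(P_n)}{\sqrt n}\Big)\ge1-2\alpha .$$

*(c) For each $b>0$, there is $\varepsilon_0=\varepsilon_0(a,d,\alpha,b)>0$ such that any intervals with*
$$J_n\subset\Big[\frac{T_{n,a}}n-b\Big(\frac{\widehat\sigma_{n,a}}{\sqrt n}+\frac1n\Big),\ \infty\Big)\tag{6}$$
*satisfy*
$$\liminf_n\sup_{P\in\mathcal C_{n,p}}\big|\mathbb P_P(\Delta_a(P)\in J_n)-(1-\alpha)\big|\ge\varepsilon_0 .$$

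Condition (6) holds for $I_{n,a,\alpha}$. It continues to hold after a bias correction of order $1/n$, and after replacing the normal quantile by bounded data-driven critical values. Some restriction is needed in (c), since a coin toss between $\mathbb R$ and the empty set has exact coverage. The proof of (c) uses analytic continuation of power functions, an idea that goes back to Linnik [11].

**Remark 4.4.** The limit $c(a,d,\alpha)$ can lie on either side of $1-\alpha$. Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $\mathbb K$. Gaussian integration by parts in (3) shows that $\Pi_\gamma$ is the orthogonal projection onto the quadratics in $L^2(\gamma)$. Hence
$$\sum_j\lambda_j^2\le\iint\langle\xi(x),\xi(y)\rangle_{\mathbb H}^2\,\gamma(dx)\gamma(dy)\le(\pi/a)^dd .$$
By [6, Theorem 3.3], $\sum_j\lambda_j\sim(\pi/a)^{d/2}d$ as $d\to\infty$. The inequalities of Chebyshev and Markov thus give
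$$\lim_{d\to\infty}c(a,d,\alpha)=0 .$$

If $d=1$, then $W_\gamma(x)(t)$ equals $-t^2(x^3-3x)/2$, up to a remainder whose $L^2(\gamma)$-norm is $O(|t|^3)$. Hence $\lambda_1/\sum_j\lambda_j\to1$ as $a\to\infty$, and for standard normal $N$,
$$\lim_{a\to\infty}c(a,1,\alpha)=\mathbb P(|N|\le2z_{1-\alpha/2}).$$
This is about $0.9999$ for $\alpha=0.05$. Both limits agree in direction with the coverage errors that [6] reports for higher dimension and for large $a$.

## 5. Summary and outlook

We found the optimal exponent in a lower bound for $\sigma_a^2$ by a power of $\Delta_a$. It is $2$ on $\mathcal Q_B$ and $\rho(a)$ on $\mathcal P_B$. These exponents determine the range in which the interval of [6] is uniformly asymptotically exact. They leave a polynomial range of sample sizes in which an alternative is detected with probability tending to one, but no valid interval has a length of order $\sigma_a/\sqrt n$.

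We have not treated the borderline sample sizes $n\asymp\Delta_a^{-\rho}$. The constant $\varepsilon_0$ in Theorem 4.3 comes from a compactness argument and may be small. Neither class contains compactly supported laws, and the exponent for a class defined only by an upper bound on the density remains open. It would also be interesting to let $a$ or $d$ grow with $n$.

## Appendix A. Proofs

We drop the indices $a$ and $P$ when no confusion can arise.

### A.1 Two interpolation lemmas

Let $\omega>0$. The Hermite functions $\eta_m$, $m\in\mathbb N_0^d$, are defined for $\zeta\in\mathbb C^d$ by
$$\sum_m\eta_m(\zeta)\frac{s^m}{\sqrt{m!}}=\Big(\frac\omega\pi\Big)^{d/4}\exp\Big(-\frac\omega2\zeta^\top\zeta+\sqrt{2\omega}\,\zeta^\top s-\frac12s^\top s\Big).\tag{7}$$
They form an orthonormal basis of $L^2(\mathbb R^d)$. For $r>0$, Mehler's formula [13, Section 1.1], evaluated at $\zeta$ and $\overline\zeta$, states that
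$$\sum_me^{-2r|m|}|\eta_m(\zeta)|^2=C_r\,\mathcal E_r(\zeta)^2,\qquad\mathcal E_r(x+\mathrm iy)=\exp\Big(\frac\omega2\big(\|y\|^2\coth r-\|x\|^2\tanh r\big)\Big).\tag{8}$$

**Lemma A.1.** *Let $0<\varepsilon<1/2$.*

*(a) For each continuous seminorm $\mathfrak p$ on the Schwartz space $\mathcal S$, there is another one, $\mathfrak p'$, such that $\mathfrak p(F)\le\|F\|_2^{1-\varepsilon}\mathfrak p'(F)^\varepsilon$ for all $F\in\mathcal S$.*

*(b) For each multi-index $m\ne0$, there are $C$ and $k$ such that each standardized $P$ with moments of all orders satisfies*
$$|\partial^m\widehat\nu(t)|\le C\Big(1+\int\|x\|^k\,d|\nu|\Big)\Delta^{1/2-\varepsilon}e^{(1-\varepsilon)a\|t\|^2/2}.$$
*For $m=0$, this bound holds with an additional factor $\|t\|$.*

*Proof.* Let $c_m$ be the Hermite coefficients of $F$. The norms $(\sum_m(1+|m|)^k|c_m|^2)^{1/2}$, $k\ge0$, generate the topology of $\mathcal S$ [12, Theorem V.13]. So (a) follows from Hölder's inequality.

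For (b), apply (a) to $F=e^{-a\|t\|^2/2}\partial_j\widehat\nu$, which satisfies $\|F\|_2^2\le\Delta$. Writing $M$ for the moment factor in the assertion, we obtain
$$|\partial^m\widehat\nu(t)|\le CM\Delta^{(1-\varepsilon)/2}e^{a\|t\|^2/2}.$$
Now take the geometric mean, with weights $1-\varepsilon$ and $\varepsilon$, of this bound and the trivial bound $CM$. The case $m=0$ follows by integration, since $\widehat\nu(0)=0$. ∎

The second lemma rests on the known link between the growth of an entire function and the decay of its Hermite coefficients, see [9]. We include a proof.

**Lemma A.2.** *Let $0<r<r'$ and $0<\vartheta<1-r/r'$. There is $C$ such that each entire function $G$ with $|G|\le\mathcal E_{r'}$ satisfies $|G|\le C\|G\|_2^\vartheta\,\mathcal E_r$ on $\mathbb C^d$.*

*Proof.* Let $c_m$ be the Hermite coefficients of $G$. Then $\Gamma(s)=\sum_mc_ms^m/\sqrt{m!}$ is the integral over $\mathbb R^d$ of $G$ times the right-hand side of (7). Shift the domain of integration to $\mathbb R^d+\mathrm iy$, and put $A=\tanh r'$ and $s=s_1+\mathrm is_2$. This gives
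$$|\Gamma(s)|\le C\exp\Big(\frac{\|s_1\|^2}{1+A}+\frac\omega2\Big(1+\frac1A\Big)\|y\|^2-\sqrt{2\omega}\,y^\top s_2-\frac{\|s_1\|^2-\|s_2\|^2}2\Big).$$
Minimizing over $y$ yields $|\Gamma(s)|\le C\exp(e^{-2r'}\|s\|^2/2)$.

Let $r''=r/(1-\vartheta)$, so that $r''<r'$. Integrating $|\Gamma(s)|^2\exp(-e^{-2r''}\|s\|^2)$ over $\mathbb C^d$ shows that $\sum_m|c_m|^2e^{2r''|m|}\le C$. By Hölder's inequality,
$$\sum_m|c_m|^2e^{2r|m|}\le C\|G\|_2^{2\vartheta}.$$
By the Cauchy–Schwarz inequality and (8), the series $\sum_mc_m\eta_m$ converges locally uniformly on $\mathbb C^d$ and obeys the asserted bound. Its sum equals $G$ on $\mathbb R^d$, hence everywhere. ∎

### A.2 Proof of Theorem 3.1

Fix $\varepsilon\in(0,1/2)$ with $p<2-2\varepsilon$. Choose $\vartheta<1$ close to one and $K$ large, so that
$$f_0(x)=\vartheta\varphi(x)\min\{1,Ke^{-(1-\varepsilon)\|x\|^2/2}\}$$
satisfies $\int\varphi^2/f_0\,dx\le B$. Note that $\varphi-f_0\ge(1-\vartheta)\varphi$ and $f_0\le C\varphi^{2-\varepsilon}$.

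For large $\tau$, put $g(x)=\cos(\tau x_1)$ and $D=\{x:\|x\|\le\tau^2\}$. Let $\mathcal M$ be the set of standardized laws that dominate $f_0\,dx$ and coincide with $\gamma$ outside $D$. This set is convex and weakly compact, and $\Delta$ is convex and weakly continuous on it. Therefore
$$\Delta^*(c)=\min\Big\{\Delta(P):\ P\in\mathcal M,\ \int g\,d\nu=c\Big\}$$
is a convex function on an interval, with $\Delta^*(0)=0$. The constants below do not depend on $\tau$.

*Step 1: choice of $c$.* Let $\chi$ be a smooth probability density supported in the unit ball. The signed measure $\nu_\tau$ with density $\tau^{-3}\partial_1^3(\chi(x)\sin(\tau x_1))$ annihilates quadratics. Its density is bounded uniformly in $\tau$, and $\int g\,d\nu_\tau\to-1/2$. Repeated integration by parts gives $\|\int\xi\,d\nu_\tau\|_{\mathbb H}=O(\tau^{-N})$ for each $N$.

Adding small multiples of $\nu_\tau$ to $\gamma$, we find $c_0>0$ such that $\Delta^*$ is defined on $[-3c_0,3c_0]$ and
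$$\Delta^*(2c_0)=O(\tau^{-N})\qquad\text{for each }N.\tag{9}$$
On the other hand, $\int g\,d\nu=c_0$ implies $|\widehat\nu(\tau,0,\dots,0)|\ge c_0$. Since $\nu$ is supported in $D$, Lemma A.1(b) gives $\Delta^*(c_0)\ge e^{-C\tau^2}$.

The increasing function $\log\Delta^*$ thus grows by at most $C\tau^2$ on $[c_0,2c_0]$. Hence there is a point of differentiability $c\in(c_0,2c_0)$ such that $\Delta:=\Delta^*(c)$ and $s:=\frac12(\Delta^*)'(c)$ satisfy
$$0\le s\le C\tau^2\Delta,\qquad\Delta\ge e^{-C\tau^2}.\tag{10}$$
Let $P$ attain $\Delta^*(c)$.

We write $A\lessapprox A'$ if, for each $\delta>0$, we have $A\le C_\delta\Delta^{-\delta}A'$ for all large $\tau$. By (9), $\tau\lessapprox1$. In particular $s\lessapprox\Delta$, and the moment factor in Lemma A.1(b) is $\lessapprox1$.

*Step 2: the optimality condition.* By convexity of $\Delta^*$, the law $P$ minimizes $\Delta(P')-2s\int g\,dP'$ over $P'\in\mathcal M$. Thus $\int(h-sg)\,d(P'-P)\ge0$ for all $P'\in\mathcal M$.

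Let $Q$ be the restriction of $P-f_0\,dx$ to $D$. Then $Q$ minimizes $\int(h-sg)\,dQ'$ among the nonnegative measures $Q'$ on $D$ whose moments up to order two are those of $(\varphi-f_0)\mathbf 1_D\,dx$.

We apply the duality argument of moment theory, see [10]. The minimal value is a finite, convex and positively homogeneous function of the prescribed moment vector. Our vector is interior to the moment cone, because $\varphi-f_0$ is bounded away from zero on $D$. A subgradient at this vector is a quadratic $q$ with
$$v:=h-sg-q\ge0\ \text{ on }D,\qquad v=0\ \ Q\text{-almost everywhere}.$$
Since $\nu=Q-(\varphi-f_0)\mathbf 1_D\,dx$, it follows that
$$(1-\vartheta)\int_Dv\varphi\,dx\le-\int v\,d\nu=sc-\Delta\le sc .$$
The function $\widetilde u=h-q$ therefore satisfies
$$\int_D|\widetilde u|\varphi\,dx\le Cs,\qquad|\widetilde u|\le s\ \ Q\text{-almost everywhere}.\tag{11}$$

*Step 3: the norm of $\widetilde u$ in $L^2(P)$.* The function $h$ and each of its derivatives are bounded by $C(1+\|x\|)$. By (11), the coefficients of $q$ are then bounded. So $F=\widetilde u\varphi$ stays in a bounded subset of $\mathcal S$, and (10) gives
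$$\int_{\mathbb R^d\setminus D}(|\widetilde u|+\widetilde u^2)\varphi\,dx\le Ce^{-\tau^4/4}\le C\Delta^2 .$$
Hence $\|F\|_1\lessapprox\Delta$. By Lemma A.1(a), we have $\|F\|_2^2\le\|F\|_1\|F\|_\infty\le C\|F\|_1\|F\|_2^{1-\delta}$ for each small $\delta>0$, so that $\|F\|_2\lessapprox\Delta$. Using that lemma once more,
$$\mathfrak p(\widetilde u\varphi)\lessapprox\Delta\qquad\text{for each continuous seminorm }\mathfrak p\text{ on }\mathcal S.\tag{12}$$
Since $\widetilde u^2f_0\le C|\widetilde u\varphi|^{2-2\varepsilon}|\widetilde u|^{2\varepsilon}\varphi^\varepsilon$, we conclude that
$$\int\widetilde u^2\,dP\le s^2+\int\widetilde u^2f_0\,dx+C\Delta^2\lessapprox\Delta^{2-2\varepsilon}.\tag{13}$$

*Step 4: from $\widetilde u$ to $u$.* Since $\Pi_Pq=q$, we have $u=\widetilde u-\Pi_P\widetilde u$. Let $L$ be one of the operators $1$, $\partial_i$ and $x_l\partial_i$. As $Lq$ is a quadratic,
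$$\int L\widetilde u\,dP=\int L\widetilde u\,d\gamma+\Big\langle z_P,\int L\xi\,d\nu\Big\rangle_{\mathbb H}.$$
The first term has modulus $\lessapprox\Delta$ by (12).

The components of $(\int L\xi\,d\nu)(t)$ are sums of real and imaginary parts of $\partial^m\widehat\nu(t)$, $|m|\le2$, with coefficients $\pm1$ or $\pm t_i$. By Lemma A.1(b), $\|\int L\xi\,d\nu\|_{\mathbb H}\lessapprox\Delta^{1/2}$. So the second term also has modulus $\lessapprox\Delta$.

Lemma A.1(b) at $t=0$ further shows that $\int\|x\|^8d\nu\to0$. Thus $\|\Pi_P\widetilde u\|_{L^2(P)}\lessapprox\Delta$. Together with (4) and (13), this gives, for large $\tau$,
$$\sigma^2(P)<\Delta(P)^p,\qquad\int\|x\|^8dP<B\int\|x\|^8d\gamma .\tag{14}$$

*Step 5: smoothing.* Let $\mathcal U_\delta$ be the Markov operator that maps the law of $X$ to the density of $\sqrt{1-\delta}\,X+\sqrt\delta\,N$, where $N$ has law $\gamma$ and is independent of $X$. The density $f_\delta=\mathcal U_\delta P$ is standardized. Moreover,
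$$\varphi^2=(\mathcal U_\delta\varphi)^2\le\mathcal U_\delta(\varphi^2/f_0)\cdot\mathcal U_\delta f_0\le\mathcal U_\delta(\varphi^2/f_0)\cdot f_\delta ,$$
so that $\int\varphi^2/f_\delta\,dx\le B$. By dominated convergence, the quantities in (14) are continuous at $\delta=0$. Taking $\delta$ small for each $\tau$ and letting $\tau\to\infty$ proves the theorem. ∎

### A.3 Proof of Theorem 3.2

In (7), take $\omega^2=(\frac12+\frac1{2a+1})(\frac12+\frac1{2a})$. Then (1) gives
$$\omega\tanh r_0=\frac12+\frac1{2a+1},\qquad\omega\coth r_0=\frac12+\frac1{2a},\tag{15}$$
$$\omega\tanh r_1=\frac12\cdot\frac{2a^2+5a+3}{2a^2+5a+2}>\frac12,\qquad\omega\coth r_1=\frac12+\frac1a .\tag{16}$$

**Proof of (a).** Let $P\in\mathcal P_B$ and $0<\vartheta<1/\rho(a)=1-r_1/r_0$. Choose $r_1<r<r'<r_0$ with $\vartheta<1-r/r'$. For $j=1,\dots,d$, consider the entire function
$$G_j(\zeta)=e^{-\zeta^\top\zeta/4}\,\partial_j^3h(\zeta).$$

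Since $f\ge\varphi/B$, we have $\|e^{-\|x\|^2/4}u\|_2\le C\sigma$. The functions $e^{-\|x\|^2/4}u$ form a bounded subset of $\mathcal S$, and $\partial_j^3u=\partial_j^3h$. Hence Lemma A.1(a) yields $\|G_j\|_2\le C\sigma^{1-\varepsilon}$ for each small $\varepsilon>0$.

Since $|\nu|\le B\gamma$, differentiating (2) gives
$$|\partial_j^3h(x+\mathrm iy)|\le C(1+\|x\|+\|y\|)^5\exp\Big(-\frac{\|x\|^2}{2(2a+1)}+\frac{\|y\|^2}{4a}\Big).$$
By (15), $|G_j|$ is at most a polynomial times $\mathcal E_{r_0}$, and so $|G_j|\le C\mathcal E_{r'}$. Lemma A.2, applied with an exponent slightly larger than $\vartheta$, now shows that $|G_j|\le C\sigma^\vartheta\mathcal E_r$.

The Fourier transform of $x\mapsto\partial_j^3h(x+\mathrm iy)$ has modulus $|t_j^3\widehat h(t)|e^{t^\top y}$. Plancherel's theorem therefore gives
$$\begin{aligned}\int t_j^6|\widehat h(t)|^2e^{a\|t\|^2}dt&=C\iint|\partial_j^3h(x+\mathrm iy)|^2e^{-\|y\|^2/a}\,dx\,dy\\&\le C\sigma^{2\vartheta}\iint e^{-(\omega\tanh r-\frac12)\|x\|^2-(\frac12+\frac1a-\omega\coth r)\|y\|^2}dx\,dy .\end{aligned}\tag{17}$$
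The last integral is finite by (16), because $r>r_1$.

All derivatives of $\widehat\nu$ of order at most two vanish at the origin. By Taylor's formula and Lemma A.1(b),
$$|\widehat\nu(t)|\le C\|t\|^3\Delta^{1/2-\varepsilon}e^{(1-\varepsilon)a\|t\|^2/2}.$$
The Cauchy–Schwarz inequality and (17) now yield
$$\Delta=\int h\,d\nu\le C\int|\widehat h\,\widehat\nu|\,dt\le C\sigma^\vartheta\Delta^{1/2-\varepsilon}.$$
Thus $\Delta^{(1+2\varepsilon)/\vartheta}\le C\sigma^2$. For given $p>\rho(a)$, choose $\varepsilon$ and $\vartheta$ with $(1+2\varepsilon)/\vartheta\le p$. Since $\Delta$ is bounded, (a) follows.

**Proof of (b).** Put $\beta=\omega-\frac12$, so that $0<\beta<1/(2a)$. For even $k$, let
$$H_k(\zeta)=e^{\zeta^\top\zeta/4}\,\eta_{(k,0,\dots,0)}(\zeta).$$
This is a polynomial times $e^{-\beta\zeta^\top\zeta/2}$. Since $1/\beta>2a$, the equation $\widehat v_k(t)=\widehat H_k(t)e^{a\|t\|^2}$ defines a real Schwartz function $v_k$. Let $\varphi_b$ be the density of $\mathrm N_d(0,b\,\mathrm I_d)$, and let $N$ have law $\gamma$. Fourier inversion gives
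$$v_k(x)=\mathbb E\,H_k(x+\mathrm i\sqrt{2a}\,N),\qquad(v_k*\varphi_{2a-c})(x)=\mathbb E\,H_k(x+\mathrm i\sqrt c\,N),\quad0\le c<2a .\tag{18}$$
Fix $r>r_0$, and let $P_k$ have the density
$$\varphi(1+g_k)=\varphi+e^{-rk}\,\partial_1^3v_k .$$
The perturbation annihilates quadratics, so $P_k$ is a standardized law as soon as $\|g_k\|_\infty<1$. The constants below do not depend on $k$.

*Step 1: the size of $g_k$.* Shifting the contour in (18), we obtain for each $x'\in\mathbb R^d$
$$v_k(x)=(4\pi a)^{-d/2}\int H_k(\zeta)\,e^{(\zeta-x)^\top(\zeta-x)/(4a)}\,dy,\qquad\zeta=x'+\mathrm iy .$$
Let $r_0<r'<r$. By (8) and (15), there is $\varepsilon>0$ such that
$$|H_k(\zeta)|\le Ce^{r'k}\exp\Big(-\frac{\|x'\|^2}{2(2a+1)}+\frac{\|y\|^2}{4a}-\varepsilon\|\zeta\|^2\Big).$$
Differentiate the integral three times in $x_1$ with $x'$ fixed, and then put $x'=(2a+1)x$. The factor $e^{-\varepsilon\|\zeta\|^2}$ absorbs the resulting polynomial and makes the integral converge. Since $-(2a+1)/2+a=-1/2$, we get $|\partial_1^3v_k|\le Ce^{r'k}\varphi$. Hence $\|g_k\|_\infty\to0$, and in particular $\Delta(P_k)\to0$.

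*Step 2: an upper bound for the variance.* By (2) and (18) with $c=0$,
$$h=(2\pi)^de^{-rk}\big(\|x\|^2+2a\,x^\top\nabla\big)\partial_1^3H_k .$$
So $e^{rk}e^{-\|x\|^2/4}h$ and $e^{rk}e^{-\|x\|^2/4}\partial_jh$ arise by applying fixed polynomials of degree at most six in the operators $x_i$ and $\partial_i$ to $\eta_{(k,0,\dots,0)}$. Each of these operators maps $\eta_m$ to a combination of two neighbouring Hermite functions, with coefficients $O(\sqrt{1+|m|})$. From (3) and (4), we conclude that
$$\sigma(P_k)\le C\big(\|h\|_{L^2(\gamma)}+\|\nabla h\|_{L^2(\gamma)}\big)\le Ck^3e^{-rk}.\tag{19}$$

*Step 3: a lower bound for the distance.* Fix $0<c<a$, and put
$$\ell_k=\partial_1(\nu*\varphi_{2a-c})(0)=\frac1{2a-c}\int x_1\varphi_{2a-c}(x)\,\nu(dx).$$
Since $2a-c>a$, the Cauchy–Schwarz inequality gives
$$|\ell_k|\le C\int|\partial_1\widehat\nu(t)|\,e^{-(2a-c)\|t\|^2/2}dt\le C\Delta(P_k)^{1/2}.$$

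By (18), $\ell_k=e^{-rk}\,\mathbb E(\partial_1^4H_k)(\mathrm i\sqrt cN)$. By (7),
$$H_k(\mathrm iy)=\mathrm i^k\Big(\frac\omega\pi\Big)^{d/4}F_k(y_1)\prod_{j\ge2}e^{\beta y_j^2/2},\qquad\text{where }\sum_kF_k(y)\frac{s^k}{\sqrt{k!}}=e^{\beta y^2/2+\sqrt{2\omega}\,ys+s^2/2}.$$
For even $k$, the function $F_k$ is $e^{\beta y^2/2}$ times an even polynomial with nonnegative coefficients. Leibniz' rule thus gives $F_k^{(4)}\ge3\beta^2F_k\ge0$ on $\mathbb R$.

At $y=\sqrt cN_1$, the expectation of the generating function is $(1-\beta c)^{-1/2}e^{A_cs^2/2}$, where $A_c=1+2\omega c/(1-\beta c)$. Comparing coefficients, we find
$$\mathbb EF_k(\sqrt cN_1)\ge A_c^{k/2}\Big(2^{-k}\binom k{k/2}\Big)^{1/2}\ge\frac{A_c^{k/2}}{\sqrt{k+1}} .$$
Altogether,
$$\Delta(P_k)\ge\frac{A_c^k\,e^{-2rk}}{Ck}.\tag{20}$$

By (16), $1-\beta a=a\omega(\coth r_1-1)$, and so $A_c\to e^{2r_1}$ as $c\uparrow a$. Since $p<r_0/(r_0-r_1)$, we can choose $r$ and $c$ with $p(2r-\log A_c)<2r$. Then (19) and (20) give $\sigma^2(P_k)\le\Delta(P_k)^p$ for all large even $k$. ∎

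### A.4 Proof of Theorem 4.1

Write $z$, $W$ and $u$ for $z_{P_n}$, $W_{P_n}$ and $u_{P_n}$. Put
$$V_n=\frac1{\sqrt n}\sum_jW(X_j),\qquad\mathbb K_n=\frac1n\sum_jW(X_j)\otimes W(X_j),\qquad A_n=\frac1n\sum_j(X_jX_j^\top-\mathrm I_d).$$
Both $V_n$ and $\mathbb K_n$ are $O_{\mathbb P}(1)$ in norm, while $\overline X_n$ and $A_n$ are $O_{\mathbb P}(n^{-1/2})$. Since $S_n^{-1/2}=\mathrm I_d-A_n/2+O_{\mathbb P}(n^{-1})$, we have
$$Y_{n,j}-X_j=-\overline X_n-\tfrac12A_nX_j+O_{\mathbb P}(n^{-1})(1+\|X_j\|)$$
uniformly in $j$.

The sample means of $\xi$, $\partial_i\xi$ and $x_l\partial_i\xi$ differ from their $P_n$-integrals by $O_{\mathbb P}(n^{-1/2})$, whether they are taken over the $X_j$ or over the $Y_{n,j}$. A Taylor expansion of $\xi$ and definition (3) therefore give
$$z_{\widehat P_n}=z+\frac{V_n}{\sqrt n}+O_{\mathbb P}(n^{-1}),\qquad\|W_{\widehat P_n}(Y_{n,j})-W(X_j)\|_{\mathbb H}\le O_{\mathbb P}(n^{-1/2})(1+\|X_j\|)^2 .$$
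The first relation proves (a). Together, the two relations yield
$$T_{n,a}-n\Delta_n=2\sum_ju(X_j)+\|V_n\|_{\mathbb H}^2+R_n,\tag{21}$$
$$\tfrac12\sqrt n\,\widehat\sigma_{n,a}=\big\|\mathbb K_n^{1/2}(\sqrt nz+V_n)\big\|_{\mathbb H}+R_n',\tag{22}$$
where $R_n$ and $R_n'$ are $O_{\mathbb P}(\Delta_n^{1/2}+n^{-1/2})$. Note that $\|\mathbb K_n^{1/2}\sqrt nz\|_{\mathbb H}^2=\sum_ju(X_j)^2$.

For (b), use $|u(x)|\le C\Delta_n^{1/2}(1+\|x\|^2)$ and (5) to obtain
$$\int u^4dP_n\le C\Delta_n^2\le C\sigma_n^2=o(n\sigma_n^4).$$
Thus Lyapunov's condition holds for $\sum_ju(X_j)$, and $4\sum_ju(X_j)^2/(n\sigma_n^2)\to1$ in probability. The remaining terms in (21) and (22) are $O_{\mathbb P}(1)$, which proves (b).

The first assertion of (c) follows from (21). Suppose now that $n\sigma_n^2\to0$. Then $\Delta_n\to0$ by (5). The sequence $(P_n)$ is tight, and each limit point has distance zero from $\gamma$, so $P_n\to\gamma$ weakly. As the eighth moments are bounded, integrals of continuous functions of growth $O(1+\|x\|^4)$ converge. It follows that
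$$\|W(x)-W_\gamma(x)\|_{\mathbb H}\le o(1)(1+\|x\|^2),$$
and that $\mathbb E\mathbb K_n\to\mathbb K$ in trace norm.

This convergence makes $(V_n)$ tight, and Lyapunov's theorem identifies the limit as $Z$. Moreover, $\mathbb K_n-\mathbb E\mathbb K_n=O_{\mathbb P}(n^{-1/2})$ in Hilbert–Schmidt norm. Hence (21) and (22) become
$$T_{n,a}-n\Delta_n=\|V_n\|_{\mathbb H}^2+o_{\mathbb P}(1),\qquad\sqrt n\,\widehat\sigma_{n,a}=2\|\mathbb K^{1/2}V_n\|_{\mathbb H}+o_{\mathbb P}(1),\qquad V_n\xrightarrow{\mathcal D}Z .\tag{23}$$
Finally, equality in the event defining $c(a,d,\alpha)$ has probability zero. Indeed, given the other coordinates of $Z$ in an eigenbasis of $\mathbb K$, it imposes a nontrivial quartic equation on the first. ∎

### A.5 Proof of Theorem 4.3

All laws used below have $\Delta<1$, so we may increase $p$ and assume $1<p<\rho$. Choose $p<p'<\rho$ and $1<B'<B$. Take the laws of Theorem 3.1 or Theorem 3.2(b) for $p'$ and $B'$, and assign to each of them the sample size $n=\lceil\Delta^{-p}\rceil$. Passing to a subsequence, we obtain $\mathbb N'$, $\delta>0$ and laws $P_n$ with
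$$n\Delta_n^p\ge1,\qquad n\sigma_n^2\le n^{-3\delta}.$$
Part (a) now follows from Theorem 4.1, and (23) holds.

*A two-parameter family through $P_n$.* On the orthogonal complement of the quadratics in $L^2(\gamma)$, the map $g\mapsto\int W_\gamma g\,d\gamma=\int\xi g\,d\gamma$ is injective, by uniqueness of Fourier transforms. The compact operator $\mathbb K$ thus has infinite rank. In particular, it has two eigenvalues $\kappa_1>\kappa_2>0$, with unit eigenvectors $e_1$ and $e_2$. The functions
$$f_i=\kappa_i^{-1/2}\langle e_i,W_\gamma\rangle_{\mathbb H},\qquad i=1,2,$$
are orthonormal in $L^2(\gamma)$, orthogonal to the quadratics, and bounded by $C(1+\|x\|^2)$.

Truncate $f_i$ at $\pm n^{1/4}$, and subtract $e^{-\|x\|^2}$ times the quadratic that makes the result orthogonal to all quadratics in $L^2(P_n)$. The coefficients of this quadratic solve a linear system whose matrix has a positive definite limit and whose right-hand side tends to zero. We thus obtain $s_n=(s_{n,1},s_{n,2})^\top$ with
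$$\|s_{n,i}\|_\infty=O(n^{1/4}),\qquad\int(s_{n,i}-f_i)^2dP_n\to0 .$$
For $\mu$ in a bounded subset of $\mathbb R^2$ and large $n$, the law $P_{n,\mu}=(1+n^{-1/2}\mu^\top s_n)P_n$ is standardized. It belongs to $\mathcal C$, because $B'<B$.

By orthogonality to quadratics,
$$n\big(\Delta(P_{n,\mu})-\Delta_n\big)=2\sqrt n\int u\,\mu^\top s_n\,dP_n+\Big\|\int W\,\mu^\top s_n\,dP_n\Big\|_{\mathbb H}^2 .$$
The first term is $O(\sqrt n\sigma_n)=o(1)$. The second tends to $\Lambda(\mu):=\kappa_1\mu_1^2+\kappa_2\mu_2^2$, locally uniformly in $\mu$. For each $\mu\ne0$, the intermediate value theorem thus provides $\mu_n\to\mu$ with
$$\Delta(P_{n,\mu_n})=\Delta_n+\Lambda(\mu)/n .\tag{24}$$
In particular, $P_{n,\mu_n}\in\mathcal C_{n,p}$.

Let $N_n=n^{-1/2}\sum_js_n(X_j)$. Under $P_n$, its $i$th component is $\kappa_i^{-1/2}\langle V_n,e_i\rangle_{\mathbb H}+o_{\mathbb P}(1)$, so $N_n$ converges in distribution to a standard normal vector $N$. Expanding the logarithm shows that the log-likelihood ratio of the sample for $P_{n,\mu_n}$ against $P_n$ is
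$$\mu^\top N_n-\|\mu\|^2/2+o_{\mathbb P}(1).\tag{25}$$

*Proof of (b).* By (25), the total variation distance between the two laws of the sample is at most $\|\mu\|+o(1)$. Under $P_n$, the interval $J_n$ therefore contains both $\Delta_n$ and $\Delta_n+\Lambda(\mu)/n$ with probability at least $1-2\alpha-\|\mu\|-o(1)$. Since $n^\delta\sigma_n/\sqrt n=o(1/n)$, the assertion follows by letting $\mu\to0$.

*Proof of (c).* Let $\chi_n$ be the indicator of the event $\{\Delta_n+1/n\in J_n\}$. On this event, (6) and (23) give
$$\|V_n\|_{\mathbb H}^2\le1+b+2b\sqrt{\lambda_1}\,\|V_n\|_{\mathbb H}+o_{\mathbb P}(1).$$
So there is $R=R(a,d,b)$ with $\mathbb P_{P_n}(\chi_n=1,\ \|N_n\|>R)\to0$.

Each subsequence has a further subsequence along which $(\chi_n,N_n)$ converges in distribution under $P_n$, say to $(\chi,N)$. The function $\phi(y)=\mathbb E[\chi\mid N=y]$ belongs to the set $\mathcal F_R$ of measurable maps $\mathbb R^2\to[0,1]$ that vanish for $\|y\|>R$. Let $\Lambda(\mu)=1$. By (24), (25) and Le Cam's third lemma [14, Theorem 6.6], the coverage probability of $J_n$ at $P_{n,\mu_n}$ converges to
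$$M_\phi(\mu)=e^{-\mu^\top\mu/2}\,\mathbb E\big[\phi(N)e^{\mu^\top N}\big].$$
It remains to show that
$$\varepsilon_0:=\inf_{\phi\in\mathcal F_R}\ \sup_{\Lambda(\mu)=1}|M_\phi(\mu)-(1-\alpha)|$$
is positive. The infimum is attained, since $\mathcal F_R$ is weakly compact in $L^2$ and the supremum is weakly lower semicontinuous.

Suppose that $\varepsilon_0=0$. Then some $\phi\in\mathcal F_R$ satisfies
$$\mathbb E\big[\phi(N)e^{\mu^\top N}\big]=(1-\alpha)e^{\mu^\top\mu/2},\qquad\mu=\big(\kappa_1^{-1/2}\cos\zeta,\ \kappa_2^{-1/2}\sin\zeta\big)^\top,$$
for all real $\zeta$. Both sides are entire in $\zeta$, so the identity also holds at $\zeta=\pi/2+\mathrm iy$. There, the left-hand side has modulus at most $\exp(R\kappa_2^{-1/2}\cosh y)$. The right-hand side is at least
$$(1-\alpha)\exp\Big(\tfrac12\big(\kappa_2^{-1}-\kappa_1^{-1}\big)\cosh^2y\Big).$$
Letting $y\to\infty$ gives a contradiction. ∎
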